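# Making Predictions Under Manipulation Without a Graphical Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Tsamardinos proved that a model fitted to observational data on the manipulated Markov Blanket of a target remains optimal after the manipulation, provided that no manipulated child of the target has a descendant in that blanket. We replace this condition with an error bound valid for every graph. Each child receives a weight, only children that violate the condition enter the bound, and the weights sum to at most $4\log K$ for a target with $K$ values, however large the network is.

We then determine how many manipulations can be tolerated. Suppose that each of $n$ variables, with conditional probabilities at least $\alpha$, is manipulated independently with probability $k/n$. For fixed $\alpha$ and $K$, the excess log-loss vanishes in every network up to (a) $k$ of order $\log n$ for the manipulated blanket, (b) $k=o(\sqrt n)$ for the unmanipulated blanket, and (c) $k=o(n)$ when the rate and distributions of the manipulations are known. All three orders are sharp. In case (b) the excess loss is at most $k(k+8\log K)/(\alpha n)$, which is the minimax rate among predictors that know neither the manipulated set nor its distribution.

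**Keywords:** Causal Bayesian Networks, Manipulations, Markov Blanket, Minimax Regret

## 1. Introduction

A model trained on observations of a system is often used after someone has interfered with that system. Causal Bayesian Networks (CBNs) describe this situation: the joint distribution is a product of one table per variable, and a manipulation replaces some of the tables (Pearl, 2000; Spirtes et al., 2000). If the graph, the tables and the manipulated set are all known, the optimal predictor can be read off this product. The question we study is how much is lost by an ordinary regression fitted to the observational data.

Theorem 1 of Brown and Tsamardinos (2008) gives a graphical condition under which nothing is lost. Later work has mostly refined conditions for exact invariance. Tillman and Spirtes (2010) describe manipulations that leave a prediction unchanged. Subbaswamy et al. (2019) obtain invariant predictors by deleting every table that might change. Pfister et al. (2021) introduce the stable blanket, which omits the manipulable children of the target and their descendants. Kühne et al. (2026) give conditions for its worst-case optimality, and Xiang (2026) extends it to hidden variables and cycles. When any child might be manipulated, these invariant predictors give up all the information in the children.

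Quantitative analyses exist for shifts in linear models (Rothenhäusler et al., 2021) and for parametric changes of mechanisms (Thams et al., 2022). We know of no earlier bound that holds uniformly over graphs and shows that most manipulations are nearly harmless. Such a bound is the subject of this paper.

### 1.1 Theory for Predicting Without the Graphical Condition

Let $\langle G_\emptyset,P_\emptyset\rangle$ be a CBN over finite-valued variables $\mathcal V$. The target $T$ takes at most $K$ values, and $\mathbf X=\mathcal V\setminus\{T\}$. We write $p_V(x,t)$ for the table entry $P_\emptyset(V|Pa(V))$ at the configuration $(x,t)$. Logarithms are natural.

A set $\mathbf N\subseteq\mathbf X$ of $n$ variables is open to manipulation. Our one numerical assumption is that

$$p_V\ge\alpha>0\qquad\text{for all }V\in\mathbf N. \tag{1}$$

The other tables and the graph are arbitrary, and faithfulness is not required. A *design* assigns to each $V\in\mathbf N$ a distribution $q_V$ on its values, possibly a point mass. Manipulating $\mathbf M\subseteq\mathbf N$ produces

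$$P_{\mathbf M}=\prod_{V\notin\mathbf M}p_V\prod_{V\in\mathbf M}q_V .$$

The blanket $MB_{\mathbf M}(T)$ consists of the parents of $T$, its unmanipulated children, and their other parents. It satisfies $P_{\mathbf M}(T|\mathbf X)=P_{\mathbf M}(T|MB_{\mathbf M}(T))$. Variables outside $MB_\emptyset(T)$ may be hidden, since none of the predictors we compare needs them.

For a set $\mathbf B$ with $MB_{\mathbf M}(T)\subseteq\mathbf B\subseteq\mathbf X$, the *regret* of the observational regression on $\mathbf B$ is its excess log-loss,

$$R(\mathbf M,\mathbf B)=\mathbb E_{P_{\mathbf M}}\log\frac{P_{\mathbf M}(T|MB_{\mathbf M}(T))}{P_\emptyset(T|\mathbf B)} .$$

It is zero exactly when the two conditionals agree $P_{\mathbf M}$-almost surely. By Pinsker's inequality, the excess misclassification rate is at most $\sqrt{2R}$. The usual change-of-measure estimate is $R\le KL(P_{\mathbf M}\|P_\emptyset)\le|\mathbf M|\log(1/\alpha)$, which is not small even for one manipulation.

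#### 1.1.1 Weights under no manipulation

Draw $(\mathbf X,T)$ from $P_\emptyset$. Then draw $T'$ from $P_\emptyset(T|\mathbf X)$, independently of $T$ given $\mathbf X$. For $V\in\mathbf X$ define

$$L_V=\log\frac{p_V(\mathbf X,T)}{p_V(\mathbf X,T')},\qquad w_V=\tfrac12\,\mathbb E\,\psi(L_V),\qquad \psi(u)=|u|\,(1-e^{-|u|}).$$

The weight $w_V$ is zero unless $V$ is a child of $T$. It measures how strongly the table of $V$ separates two values of the target that are both plausible given all the data. It depends on neither $\mathbf M$ nor the design.

We compare the weights with the conditional mutual information

$$I_0=I(T;\mathbf X\,|\,Pa(T))\le\log K .$$

This is the log-loss saved, in the absence of manipulation, by using the whole blanket instead of the parents alone.

#### 1.1.2 Regret under known manipulations

Call a manipulated child of $T$ *violating* if it belongs to $\mathbf B$ or has a descendant in $G_\emptyset$ that does. Our main theorem follows (proofs are in the Appendix).

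**Theorem 1** *The weights satisfy $\sum_V w_V\le4I_0\le4\log K$. For every $\mathbf M\subseteq\mathbf N$, every design, and every $\mathbf B$ with $MB_{\mathbf M}(T)\subseteq\mathbf B\subseteq\mathbf X$,*

$$R(\mathbf M,\mathbf B)\le\alpha^{-2|\mathbf M|}\,|\mathbf F|\sum_{C\in\mathbf F}w_C ,$$

*where $\mathbf F$ is the set of violating children.*

For $\mathbf B=MB_{\mathbf M}(T)$, the hypothesis of Brown and Tsamardinos says precisely that $\mathbf F=\emptyset$. The bound is then zero, whatever the value of $\alpha$, and we recover their identity $P_{\mathbf M}(T|MB_{\mathbf M}(T))=P_\emptyset(T|MB_{\mathbf M}(T))$.

When their hypothesis fails, the violating children draw on a fixed total weight. It therefore suffices to check the hypothesis on a number of children that does not grow with the network.

**Corollary 2** *For every $\delta>0$ and integer $k\ge1$ there is a set $\mathbf J$ of at most $4k^2\alpha^{-2k}I_0/\delta$ children of $T$ with the following property. If $|\mathbf M|\le k$ and no member of $\mathbf J$ is violating, then $R(\mathbf M,\mathbf B)\le\delta$ for every design.*

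To obtain the corollary, take $\mathbf J=\{C:w_C>\delta\alpha^{2k}/k^2\}$ and apply both parts of Theorem 1.

As an example, consider the complete graph with order $T,C_1,\dots,C_n$. Manipulating any single $C_i$ with $i<n$ breaks the graphical condition. Even so, at most $4\alpha^{-2}\log K/\delta$ of these manipulations have regret above $\delta$, for any tables satisfying (1).

#### 1.1.3 Regret under unknown manipulations

Fix a design, and let each variable of $\mathbf N$ enter $\mathbf M$ independently with probability $\varepsilon=k/n$. Thus $k$ is now the expected number of manipulations. The design may be chosen adversarially with full knowledge of the network, but it is chosen before $\mathbf M$ is drawn.

A predictor $f(T|\mathbf X)$ that does not see $\mathbf M$ has average regret

$$\bar R(f)=\mathbb E_{\mathbf M}\,\mathbb E_{P_{\mathbf M}}\log\frac{P_{\mathbf M}(T|\mathbf X)}{f(T|\mathbf X)} .$$

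The benchmark is still the optimal predictor that knows $\mathbf M$.

The mixture $\tilde P=\mathbb E_{\mathbf M}P_{\mathbf M}$ is a Bayesian network on $G_\emptyset$. Its tables are $\tilde p_V=(1-\varepsilon)p_V+\varepsilon q_V$ for $V\in\mathbf N$, and $p_V$ otherwise. Let $\tilde I\le\log K$ be the value of $I(T;\mathbf X|Pa(T))$ under $\tilde P$.

**Theorem 3** *For every CBN satisfying (1), every design, and $0<k\le n/2$:*

*(a) Regression on the manipulated blanket satisfies*
$$\mathbb E_{\mathbf M}R(\mathbf M,MB_{\mathbf M}(T))\le\frac{4kI_0}{\alpha^2n}\,e^{2k/\alpha^2}.$$

*(b) Regression on the unmanipulated blanket satisfies*
$$\bar R\big(P_\emptyset(T|MB_\emptyset(T))\big)\le\frac{k^2+8k\tilde I}{\alpha n}.$$

*(c) The predictor $\tilde P(T|\mathbf X)$, which uses $\varepsilon$ and the design but not $\mathbf M$, satisfies*
$$\bar R\big(\tilde P(T|\mathbf X)\big)\le\frac{8k\tilde I}{\alpha n}.$$

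For fixed $\alpha$ and $K$, the three bounds vanish when $k\le(\alpha^2/3)\log n$, when $k=o(\sqrt n)$, and when $k=o(n)$, respectively. The predictor in (b) requires no edge orientations and no information about the manipulation.

For unknown manipulations, Brown and Tsamardinos recommend regression on $Pa(T)$. This set is also the stable blanket when $\mathbf N$ contains every child of $T$. Its average regret is at least $\tilde I$, by equation (5) below. It can therefore remain near $\log K$ while the regret in (b) tends to zero.

## 2. General Steps of the Argument

The proofs share three steps. We first collect properties of $\psi$, then bound the total weight, and finally split the average regret into two terms.

### 2.1 Elementary Inequalities

For $a,b>0$ and real $u,u_1,\dots,u_m$,

$$(a-b)(\log a-\log b)=\max(a,b)\,\psi(\log(a/b)), \tag{2}$$

$$\psi(u)\le8\log\cosh(u/2), \tag{3}$$

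$$\psi(u_1+\dots+u_m)\le m\sum_i\psi(u_i). \tag{4}$$

Identity (2) is immediate. Both sides of (3) are even and vanish at zero, and for $u\ge0$,

$$\psi'(u)=1-e^{-u}+ue^{-u}\le2(1-e^{-u})\le4\tanh(u/2).$$

For (4), note that on $(0,\infty)$ the function $\sqrt{\psi(u)}$ increases while $\sqrt{\psi(u)}/u$ decreases. Hence $\sqrt\psi$ is subadditive, and Cauchy–Schwarz gives (4).

### 2.2 Duplicating the Target

The next lemma is the central step. It is related to the information inequalities for posterior distributions in Zhang (2006). Symmetrization with an independent copy is standard in the entropy method (Boucheron et al., 2013). Here we compare the two copies of the target with a network in which each variable chooses at random which copy to respond to.

**Lemma 4** *In every Bayesian network over finite-valued variables, $\sum_{V\in\mathbf X}w_V\le4\,I(T;\mathbf X|Pa(T))$.*

**Proof** Write $P$ for the joint distribution. The triple $(\mathbf X,T,T')$ has law $\mu(x,t,t')=P(x,t)P(x,t')/P(x)$. Define

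$$Q(x,t,t')=p_T(x,t)\,p_T(x,t')\prod_{V\in\mathbf X}\frac{p_V(x,t)+p_V(x,t')}{2}.$$

This is a probability distribution, since it is a Bayesian network on the acyclic graph obtained by duplicating $T$. On the support of $\mu$, the factor for $V$ equals $\sqrt{p_V(x,t)p_V(x,t')}\cosh(L_V/2)$. Therefore

$$\frac{\mu}{Q}=\sqrt{\frac{P(t|x)}{p_T(x,t)}\cdot\frac{P(t'|x)}{p_T(x,t')}}\ \Big/\prod_{V\in\mathbf X}\cosh(L_V/2).$$

Both $(\mathbf X,T)$ and $(\mathbf X,T')$ have law $P$. Taking logarithms and expectations gives

$$0\le KL(\mu\|Q)=I(T;\mathbf X|Pa(T))-\sum_V\mathbb E\log\cosh(L_V/2).$$

By (3), $w_V\le4\,\mathbb E\log\cosh(L_V/2)$, and the lemma follows. ■

### 2.3 Splitting the Average Regret

Under the joint law of $(\mathbf M,\mathbf X,T)$, the conditional of $T$ given $(\mathbf M,\mathbf X)$ is $P_{\mathbf M}(T|\mathbf X)$. Its conditional given $\mathbf X$ alone is $\tilde P(T|\mathbf X)$. Inserting the latter into the definition of $\bar R$ gives

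$$\bar R(f)=I(T;\mathbf M|\mathbf X)+\mathbb E_{\tilde P}\,KL\big(\tilde P(\cdot|\mathbf X)\,\|\,f(\cdot|\mathbf X)\big). \tag{5}$$

The first term is the cost of not knowing $\mathbf M$. We control it by applying Lemma 4 to $\tilde P$. For the observational predictor, the second term is of order $n\varepsilon^2$. That calculation is familiar from the square root law of steganography (Filler et al., 2009).

## 3. Results on Sharpness

### 3.1 What Cannot Be Improved

Both terms of Theorem 3(b) are necessary, even for a predictor that is given the entire network and the value of $k$.

**Theorem 5** *There is an absolute constant $c>0$ such that the following hold for $\alpha\le1/4$ and $K\ge2$.*

*(a) If $k\le\alpha n$ and $\log_2K\le\alpha n$, there are a CBN satisfying (1) and a design for which every predictor has $\bar R(f)\ge c\,k\log K/(\alpha n)$.*

*(b) If $1\le k\le\sqrt{\alpha n}$, there are a CBN satisfying (1), with binary target, and two designs such that every predictor has $\bar R(f)\ge c\,k^2/(\alpha n)$ under one of them.*

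Part (a) matches Theorem 3(c). Now suppose that $k\ge1$ and $k(k+\log_2K)\le\alpha n$. Taking the larger of the two lower bounds shows that, in the worst network, the minimax regret over unknown designs is

$$\Theta\!\left(\frac{k\,(k+\log K)}{\alpha n}\right),$$

with absolute constants. Ordinary regression on $MB_\emptyset(T)$ attains this rate.

### 3.2 What Goes Wrong When the Blanket Is Pruned

One might expect that knowing $\mathbf M$ and pruning the blanket accordingly could only help. In fact, the logarithmic range in Theorem 3(a) cannot be extended.

**Theorem 6** *Fix $\alpha<1/2$ and put $\kappa=-\frac12\log(4\alpha(1-\alpha))>0$. Let $n\to\infty$ with $(2/\kappa)\log n\le k\le n/3$. There are CBNs satisfying (1), with binary target, and designs such that, with probability tending to one over $\mathbf M$,*

$$R(\mathbf M,MB_{\mathbf M}(T))\ge c(\alpha)>0 .$$

Take $k=(2/\kappa)\log n$. In these networks the correctly pruned blanket has constant regret, while the unpruned blanket has average regret $O(\log^2n/n)$.

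The same networks show that the exponential dependence on $|\mathbf M|$ in Theorem 1 is necessary for any choice of weights with bounded sum. By Markov's inequality, such weights give $\mathbf M$ total weight $O(k/n)=e^{-\Omega(k)}$ with probability at least $1/2$.

### 3.3 What Goes Wrong With Hidden Spouses

The blanket has to be observed. Let $T,H_1,\dots,H_n$ be independent fair bits, with the $H_i$ hidden. Let $V_i$ be $H_i$ flipped with probability $1/3$. A further variable $D$ reports two vectors, in an order determined by $T$. One is $(V_i\oplus H_i)_{i\le n}$, and the other is a fresh vector of independent Bernoulli$(1/3)$ bits.

Without manipulation, $T$ is independent of the observed variables, so the observational predictor is $1/2$. Setting any one $V_i$ to a constant makes $V_i\oplus H_i$ fair. With probability $1/2$ the two vectors then differ in coordinate $i$, and the posterior odds of $T$ are $2$ or $1/2$. Each of the $n$ single manipulations thus causes the same constant regret relative to the best predictor on the observed variables.

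## 4. Lessons and Conclusions

The graphical condition may fail for nearly every child of the target while the conclusion it protects remains nearly true. The children share a total weight of at most four times the information that they and the spouses add to the parents.

Brown and Tsamardinos found that the unmanipulated blanket often scored better than their estimate of the manipulated one, and attributed this to orientation errors and overly conservative selection. Nastl and Hardt (2024) report a related advantage for using all features. Theorems 3 and 6 show that such an advantage can occur even with a perfect graph and unlimited data. We do not claim that this mechanism explains those particular experiments.

Our bounds concern population distributions and do not include estimation error. Theorem 3 averages over the manipulated set. When that set is chosen deliberately, Theorem 1 and Corollary 2 are the applicable statements.

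## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

L.E. Brown and I. Tsamardinos. A Strategy for Making Predictions Under Manipulation. *JMLR Workshop and Conference Proceedings*, 3, 2008.

T. Filler, A.D. Ker, and J. Fridrich. The Square Root Law of Steganographic Capacity for Markov Covers. In *Media Forensics and Security*, Proceedings of SPIE, 2009.

L. Kühne, F. Schur, and J. Peters. Prediction-Intervention Games and Invariant Sets. arXiv:2605.16828, 2026.

V.Y. Nastl and M. Hardt. Do Causal Predictors Generalize Better to New Domains? In *Advances in Neural Information Processing Systems*, 2024.

J. Pearl. *Causality: Models, Reasoning, and Inference.* Cambridge University Press, 2000.

N. Pfister, E.G. Williams, J. Peters, R. Aebersold, and P. Bühlmann. Stabilizing Variable Selection and Regression. *Annals of Applied Statistics*, 15(3), 2021.

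D. Rothenhäusler, N. Meinshausen, P. Bühlmann, and J. Peters. Anchor Regression: Heterogeneous Data Meet Causality. *Journal of the Royal Statistical Society, Series B*, 83(2), 2021.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search.* MIT Press, 2nd edition, 2000.

A. Subbaswamy, P. Schulam, and S. Saria. Preventing Failures Due to Dataset Shift: Learning Predictive Models That Transport. In *Artificial Intelligence and Statistics*, 2019.

N. Thams, M. Oberst, and D. Sontag. Evaluating Robustness to Dataset Shift via Parametric Robustness Sets. In *Advances in Neural Information Processing Systems*, 2022.

R.E. Tillman and P. Spirtes. When Causality Matters for Prediction: Investigating the Practical Tradeoffs. *JMLR Workshop and Conference Proceedings*, 6, 2010.

H. Xiang. Stable Blanket with Hidden Variables and Cycles. arXiv:2605.01856, 2026.

T. Zhang. From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation. *Annals of Statistics*, 34(5), 2006.

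## Appendix A.

We abbreviate $P_\emptyset$ to $P$ and write $kl(a\|b)$ for the divergence between Bernoulli distributions. Sums omit configurations whose conditioning event has probability zero.

### Proof of Theorem 1

The bound on the total weight is Lemma 4. For the regret, let $\mathbf A$ consist of $\mathbf B$ and all ancestors of $\mathbf B\cup\{T\}$ in $G_\emptyset$, with $T$ removed. Put $m=|\mathbf M|$ and $j=|\mathbf M\cap\mathbf A|$. The manipulated children in $\mathbf A$ are exactly the members of $\mathbf F$.

The set $\mathbf A\cup\{T\}$ is ancestral, so its marginal under either $P$ or $P_{\mathbf M}$ is the product of its own tables. Let $b$ denote the restriction to $\mathbf B$ of a configuration $a$ of $\mathbf A$. Let $s(b,t)$ be the product of the tables of $T$ and its unmanipulated children, and let

$$g(a,t)=\prod_{C\in\mathbf F}p_C\in[\alpha^j,1].$$

As functions of $t$,

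$$P(t|a)\propto s(b,t)\,g(a,t),\qquad P_{\mathbf M}(t|b)=\nu_b(t):=\frac{s(b,t)}{\sum_u s(b,u)} .$$

*Step 1: passing to the observational distribution.* By (1), $q_V\le p_V/\alpha$, and so $P_{\mathbf M}(b)\le\alpha^{-j}P(b)$. Also $P(\cdot|b)=\sum_aP(a|b)P(\cdot|a)$. Convexity of the divergence gives

$$R(\mathbf M,\mathbf B)=\sum_bP_{\mathbf M}(b)\,KL(\nu_b\|P(\cdot|b))\le\alpha^{-j}\sum_aP(a)\,KL(\nu_b\|P(\cdot|a)). \tag{6}$$

*Step 2: symmetrizing.* Fix $a$, and take expectations over independent $t,t'$ drawn from $P(\cdot|a)$. The density of $\nu_b$ with respect to $P(\cdot|a)$ is

$$r(t)=\frac{1/g(a,t)}{\mathbb E[1/g(a,t')]}\le\alpha^{-j}.$$

Since $\mathbb Er=1$ and $\mathbb E\log r\le0$, identity (2) yields

$$KL(\nu_b\|P(\cdot|a))=\mathbb E[r\log r]\le\tfrac12\mathbb E\big[(r(t)-r(t'))(\log r(t)-\log r(t'))\big]\le\tfrac12\alpha^{-j}\,\mathbb E\,\psi(\Delta).$$

Here $\Delta=\sum_{C\in\mathbf F}L_C$, which is a function of $(a,t,t')$. Setting $\mu_{\mathbf A}(a,t,t')=P(a,t)P(a,t')/P(a)$, we obtain from (6)

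$$R(\mathbf M,\mathbf B)\le\tfrac12\alpha^{-2j}\,\mathbb E_{\mu_{\mathbf A}}\psi(\Delta). \tag{7}$$

*Step 3: restoring the other variables.* Let $\mathbf Y=\mathbf X\setminus\mathbf A$ and

$$Q(y|a)=\prod_{V\in\mathbf Y\setminus\mathbf M}p_V\prod_{V\in\mathbf Y\cap\mathbf M}q_V .$$

This is a distribution in $y$. It does not depend on $t$, because every unmanipulated child of $T$ lies in $\mathbf B$. By (1), $P(y|a,t)\ge\alpha^{m-j}Q(y|a)$. Hence the law $\mu$ of Lemma 4 satisfies

$$\begin{aligned}\sum_y\mu(a,y,t,t')&=\mu_{\mathbf A}(a,t,t')\sum_y\frac{P(y|a,t)P(y|a,t')}{P(y|a)}\\&\ge\mu_{\mathbf A}(a,t,t')\,\alpha^{2(m-j)}\sum_y\frac{Q(y|a)^2}{P(y|a)}\\&\ge\alpha^{2(m-j)}\mu_{\mathbf A}(a,t,t'),\end{aligned}$$

where the last step is Cauchy–Schwarz. Combining this with (7) and (4) gives

$$R(\mathbf M,\mathbf B)\le\tfrac12\alpha^{-2m}\,\mathbb E_\mu\psi(\Delta)\le\alpha^{-2m}|\mathbf F|\sum_{C\in\mathbf F}w_C.\qquad■$$

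### Proof of Theorem 3

*Part (a).* Put $\gamma=\alpha^{-2}$ and let $S$ be Binomial$(n-1,\varepsilon)$. Then $\mathbb E\gamma^S\le e^{k\gamma}$ and $\mathbb E[S\gamma^S]\le k\gamma e^{k\gamma}$. Since $\mathbf F\subseteq\mathbf M$, Theorem 1 bounds the average regret by

$$\sum_{C\in\mathbf N}w_C\,\varepsilon\gamma\,\mathbb E[(S+1)\gamma^S]\le4I_0\,\varepsilon\gamma\,(1+k\gamma)e^{k\gamma}\le4I_0\,\varepsilon\gamma\,e^{2k\gamma}.$$

*Part (c).* By (5), the quantity to bound is $I(T;\mathbf M|\mathbf X)$. The joint probability of $(\mathbf M,x,t)$ is

$$\prod_{V\notin\mathbf N}p_V\prod_{V\in\mathbf M}\varepsilon q_V\prod_{V\in\mathbf N\setminus\mathbf M}(1-\varepsilon)p_V .$$

Given $(x,t)$, the events $\{V\in\mathbf M\}$ are therefore independent. Their probabilities $\theta_V(x,t)=\varepsilon q_V/\tilde p_V$ satisfy

$$\frac{\theta_V}{1-\theta_V}=\frac{\varepsilon q_V}{(1-\varepsilon)p_V}\le\frac{2\varepsilon}{\alpha}.$$

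Form the triple $(\mathbf X,T,T')$ from $\tilde P$, with log-ratios $\tilde L_V$ and weights $\tilde w_V$. Write $\theta_V$ and $\theta_V'$ for the probabilities at $T$ and $T'$. The law of $\mathbf M$ given $\mathbf X$ is the average over $T'$ of the product laws with parameters $\theta'_V$. By convexity, and then by exchangeability of $T$ and $T'$,

$$I(T;\mathbf M|\mathbf X)\le\sum_{V\in\mathbf N}\mathbb E\,kl(\theta_V\|\theta'_V)=\tfrac12\sum_{V\in\mathbf N}\mathbb E\big[(\theta_V-\theta'_V)(\operatorname{logit}\theta_V-\operatorname{logit}\theta'_V)\big].$$

If $q_V=0$ at the realized value, both probabilities vanish and the term is read as zero. Otherwise let $\theta^*=\max(\theta_V,\theta'_V)$. The derivative of $\operatorname{logit}\theta$ with respect to $\log\theta$ is $1/(1-\theta)$. Moreover, $\log(\theta_V/\theta_V')=-\tilde L_V$, because $q_V$ does not depend on the target. By (2), the expression in brackets is at most

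$$\frac{\theta^*}{1-\theta^*}\,\psi(\tilde L_V)\le\frac{2\varepsilon}{\alpha}\,\psi(\tilde L_V).$$

Lemma 4, applied to $\tilde P$, now gives

$$I(T;\mathbf M|\mathbf X)\le\frac{2\varepsilon}{\alpha}\sum_V\tilde w_V\le\frac{8\varepsilon\tilde I}{\alpha}.$$

*Part (b).* Take $f=P(T|\mathbf X)=P(T|MB_\emptyset(T))$ in (5). By the chain rule, the second term is at most $KL(\tilde P\|P)$. The chain rule along the graph and the inequality $KL\le\chi^2$ give

$$KL(\tilde P\|P)=\sum_{V\in\mathbf N}\mathbb E_{\tilde P}KL(\tilde p_V\|p_V)\le\varepsilon^2\sum_{V\in\mathbf N}\mathbb E_{\tilde P}\,\chi^2(q_V\|p_V)\le\frac{n\varepsilon^2}{\alpha}=\frac{k^2}{\alpha n}.$$

Adding the bound from part (c) completes the proof. ■

### Proof of Theorem 5

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

*Part (a).* First let $T\in\{0,1\}$ be fair. Give it $m=\lfloor1/\alpha\rfloor$ conditionally independent binary children, each equal to 1 with probability $\alpha(1+T)$. A manipulation sets a child to 1.

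Under $\tilde P$, a child equals 1 with probability $u_t=\varepsilon+(1-\varepsilon)\alpha(1+t)$. Since $\varepsilon\le\alpha\le1/4$,

$$\alpha\le u_0\le2\alpha,\qquad u_1\le3\alpha,\qquad u_1/u_0\ge11/8 .$$

Consider the $m\ge1/(2\alpha)$ configurations $x$ in which exactly one child equals 1. For each of them and both values of $t$,

$$\tilde P(x,t)\ge\tfrac12\alpha(1-3\alpha)^{1/\alpha}\ge c\alpha .$$

Given $(x,t)$, that child was manipulated with probability $\theta_t=\varepsilon/u_t$. Let $\bar\theta_x$ be the corresponding probability given $x$ alone. Data processing and the inequality $kl(a\|b)\ge(\sqrt a-\sqrt b)^2$ give, summing over these configurations,

$$I(T;\mathbf M|\mathbf X)\ge\sum_{x,t}\tilde P(x,t)\Big(\sqrt{\theta_t}-\sqrt{\bar\theta_x}\Big)^2\ge c\big(\sqrt{\theta_0}-\sqrt{\theta_1}\big)^2\ge\frac{c\,\varepsilon}{\alpha}.$$

Now take $d=\lfloor\log_2K\rfloor$ independent copies, and let the target be the vector of their $d$ target bits. This uses $dm\le n$ manipulable variables. Let the remaining ones be isolated fair bits. Conditional mutual information adds over independent copies, so (5) gives $\bar R(f)\ge c\,d\varepsilon/\alpha$ for every $f$.

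*Part (b).* Put $\delta=\sqrt{\alpha/n}$. The hypotheses give $\alpha n\ge1$ and $\varepsilon\le\delta\le\alpha$. Let $T\in\{-1,1\}$ be fair. Give it $n$ conditionally independent binary children, each equal to 1 with probability $2\alpha+T\delta$. This satisfies (1).

One design sets manipulated children to 0, and the other sets them to 1. Under the two mixtures, the children are independent given $T=t$, with success probability

$$u_{t,b}=(1-\varepsilon)(2\alpha+t\delta)+b,\qquad b=0\ \text{ or }\ b=\varepsilon .$$

For every $b\in[0,\varepsilon]$ we have

$$|u_{t,b}-2\alpha|\le2\delta,\qquad 3\alpha/4\le u_{t,b}\le4\alpha,\qquad 1-u_{t,b}\ge3/16 .$$

Let $Q$ be the law of $n$ independent Bernoulli$(2\alpha)$ variables, and let $S$ count the ones. Define

$$\mathcal E=\{S\ge\alpha n,\ \ |S-2\alpha n|\le3\sqrt{2\alpha n}\}.$$

Cantelli's inequality gives $Q(S<\alpha n)\le2/3$. Chebyshev's inequality bounds the failure probability of the second requirement by $1/9$. Thus $Q(\mathcal E)\ge2/9$.

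For $u=u_{t,b}$, the log-likelihood ratio of Bernoulli$(u)^n$ to $Q$ is

$$(S-2\alpha n)\big(\operatorname{logit}u-\operatorname{logit}(2\alpha)\big)-n\,kl(2\alpha\|u).$$

The difference of logits has magnitude at most $C\delta/\alpha=C/\sqrt{\alpha n}$, and $n\,kl(2\alpha\|u)\le Cn\delta^2/\alpha=C$. So the log-likelihood ratio is bounded in absolute value by a constant on $\mathcal E$. It follows that, on $\mathcal E$, both mixtures give each $x$ probability at least $cQ(x)$, and both posterior log-odds are bounded.

These log-odds are

$$\Lambda_b=S\log\frac{u_{1,b}}{u_{-1,b}}+(n-S)\log\frac{1-u_{1,b}}{1-u_{-1,b}} .$$

Both terms decrease in $b$. Differentiating the first shows that, on $\mathcal E$,

$$-\frac{\partial\Lambda_b}{\partial b}\ge\frac{S\,(u_{1,b}-u_{-1,b})}{u_{1,b}\,u_{-1,b}}\ge\frac{3\delta n}{32\alpha}.$$

Hence $\Lambda_0-\Lambda_\varepsilon\ge3k/(32\sqrt{\alpha n})$. Since the log-odds are bounded, the two posterior probabilities differ by at least $ck/\sqrt{\alpha n}$ on $\mathcal E$. At each such $x$, any prediction is at least half this distance from one of them. By Pinsker's inequality and (5), the regrets of $f$ under the two designs sum to at least $ck^2/(\alpha n)$. ■

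### Proof of Theorem 6

*A parity-check matrix.* Let $r=\lceil k+2k^{2/3}\rceil$, and let $\Pi$ be an $r\times n$ matrix over $\mathbb F_2$. Call $\mathbf M\subseteq\{1,\dots,n\}$ *good* if

1. $\big||\mathbf M|-k\big|\le k^{2/3}$,
2. the columns indexed by $\mathbf M$ are linearly independent, and
3. the remaining columns span $\mathbb F_2^r$.

The first condition holds with probability tending to one, by Chebyshev's inequality. Given such an $\mathbf M$, a uniformly random $\Pi$ violates the other two with probability at most $2^{|\mathbf M|-r}+2^{r-n+|\mathbf M|}=o(1)$. We may therefore fix $\Pi$ so that $\mathbf M$ is good with probability tending to one.

*The network.* The target is a fair bit. An independent root $U=(Y,J)$, with $Y\in\mathbb F_2^n$, is generated in one of two equally likely ways:

- $J=0$, and $Y$ is uniform on the kernel of $\Pi$;
- $J$ is uniform on $\{1,\dots,n\}$, and $Y$ is independent and uniform on $\mathbb F_2^n$.

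For each $i$, the variable $Z_i=(Y_i,\mathbf 1[J=i])$ is a child of $U$. The variable $C_i$ has parents $T$ and $Z_i$. It copies $T$ if $J=i$ and copies $Y_i$ otherwise, and is then flipped with probability $\alpha$. Finally, $D$ equals $T\oplus C_1\oplus\dots\oplus C_n$, flipped with probability $1/3$.

Take $\mathbf N=\{C_1,\dots,C_n\}$, and let each manipulation set its variable to 1. Every $C_i$ is a spouse of $T$ through $D$, so

$$MB_{\mathbf M}(T)=\{D,C_1,\dots,C_n\}\cup\{Z_i:i\notin\mathbf M\}.$$

*The two predictions.* Fix a good $\mathbf M$ of size $m$, and consider the event $J=0$, which has probability $1/2$ under $P_{\mathbf M}$. On this event no unmanipulated $C_i$ responds to $T$. The optimal odds come from $D$ alone and equal $2$ or $1/2$.

Put $g_0=\alpha$ and $g_1=1-\alpha$. For the realized blanket configuration $b$, sum the observational distribution over the omitted variables. After removing common factors that do not depend on $t$, we get

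$$P(t,b)\propto P(d\,|\,t,c_1,\dots,c_n)\,(\omega_0+\omega_1g_t),$$

where

$$\omega_0=2^{-(n-r)}\prod_{i\in\mathbf M}g_{Y_i},\qquad\omega_1=\frac mn\,2^{-(n-m)}\,2^{-(m-1)} .$$

The term $\omega_0$ comes from $J=0$. The kernel has $2^{n-r}$ elements by condition 3, and only the realized $Y$ agrees with the visible coordinates by condition 2. The term $\omega_1g_t$ comes from $J\ne0$. The visible $Z_i$ then force $J\in\mathbf M$. The child $C_J$ contributes $g_t$, and each other manipulated child contributes $1/2$.

By condition 3, the bits $(Y_i)_{i\in\mathbf M}$ are independent and fair given $J=0$. The law of large numbers gives, uniformly over good $\mathbf M$,

$$\log\frac{\omega_1}{\omega_0}=\log\frac{2m}{n}-r\log2-\sum_{i\in\mathbf M}\log g_{Y_i}=\kappa k-\log n+o_P(k).$$

This tends to infinity in probability, because $\kappa k\ge2\log n$. Thus, on an event of probability $1/2-o(1)$, the odds under $P(T|MB_{\mathbf M}(T))$ equal the optimal odds multiplied by $(1-\alpha)/\alpha+o(1)$.

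On that event, the divergence between the two predictions is at least a positive constant depending only on $\alpha$. Elsewhere it is nonnegative. This proves the theorem. ■
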